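\documentclass[11pt,a4paper,oneside,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{informaltheorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\PSD}{\mathbb S_+^p}
\newcommand{\hS}{\widehat\Sigma}
\newcommand{\tS}{\widetilde\Sigma}
\newcommand{\txi}{\tilde\xi}
\newcommand{\eps}{\varepsilon}
\newcommand{\he}{\widehat\varepsilon}
\newcommand{\F}{\mathcal F}
\newcommand{\hF}{\widehat{\mathcal F}}
\newcommand{\N}{\mathcal N}
\newcommand{\DW}{D_{\mathrm W}}
\newcommand{\DN}{D_{\mathrm N}}
\newcommand{\Fr}{\mathrm F}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\sign}{sign}
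\DeclareMathOperator{\Var}{Var}

\title[Optimal Covariance Shrinkage without a Distributional Model]{Optimal Covariance Shrinkage without a Distributional Model:\\ Measuring the Ambiguity Set from the Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The theory of optimal nonlinear covariance shrinkage rests on random matrix models. Distributionally robust covariance estimators need no such model, but they lack an optimality guarantee and a sharp rule for the radius of the ambiguity set. We show that both are available for essentially every distribution and in every dimension. We construct a statistic that estimates, from the $n$ observations alone, the Wasserstein or nuclear-norm error of the sample covariance matrix and, simultaneously, of all its regular shrinkage transformations. For any distribution on the unit ball, its uniform error is $\mathcal O(\log\log n/\sqrt{\log n})$, whatever the dimension. For unbounded data, uniform integrability of the squared norm suffices for consistency. The statistic thus identifies the smallest divergence ball that contains the true covariance matrix, and minimizing it matches the best shrinkage chosen with knowledge of that matrix. Up to the factor $\log\log n$, the rate is minimax optimal for the radius under both losses and for the regret under the nuclear norm. For well-conditioned matrices in the proportional regime, the guarantees extend to the Kullback-Leibler, Fisher-Rao and Stein divergences.
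\end{abstract}

\maketitle

\section{Introduction}

The covariance matrix $\Sigma_0=\EE_\PP[\xi\xi^\top]$ of a zero-mean random vector $\xi\in\R^p$ is an input to many decision models, and it must usually be inferred from independent samples $\xi_1,\dots,\xi_n\sim\PP$. When $p$ is comparable to or larger than $n$, the error of the sample covariance matrix $\hS=\frac1n\sum_{i=1}^n\xi_i\xi_i^\top$ can be as large as $\Sigma_0$ itself. The standard remedy goes back to Stein~\cite{stein}. One keeps the eigenvectors of $\hS$ and applies a shrinkage map $f$ to its eigenvalues. The best map, which we call the \emph{oracle}, depends on $\Sigma_0$.

The oracle can be mimicked if $\PP$ has a special structure. Suppose that $\xi$ is a linear image of a vector with independent components and that $p/n$ converges. Random matrix theory then yields asymptotically optimal maps~\cite{lp,lw20} and convergence rates for the oracle eigenvalues~\cite{dly,linpan}. Recent work transfers this theory to elliptical and Gaussian copula models~\cite{ka1,ka2}. In the spiked Gaussian model, optimal maps are known for many loss functions~\cite{dgj}. Sample splitting and cross-validation offer another route~\cite{bartz,boileau,lam}, which works because the Frobenius loss is affine in $\Sigma_0$ up to an irrelevant constant. Most divergences between covariance matrices do not have this property.

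Yue, Rychener, Kuhn and Nguyen~\cite{yrkn} set out to derive shrinkage without structural assumptions on $\PP$. They hedge against all covariance matrices in the ball
\[
\mathcal B_\eps(\hS)=\{\Sigma\in\PSD: D(\Sigma,\hS)\le\eps\}
\]
and prove that a wide range of divergences $D$ lead to shrinkage estimators; see also~\cite{scope}. Their analysis leaves two basic questions open. First, how large must the ball be? The smallest radius that covers the truth is $D(\Sigma_0,\hS)$. The available bound \cite[Proposition~8]{yrkn} requires sub-Gaussian data and $n\gtrsim p$, is of order $p^{3/2}n^{-1/2}$, and involves unknown parameters of $\PP$. Second, can an estimator that assumes no model be as accurate as the oracle? We answer both questions. Our contributions are the following.

\begin{itemize}[leftmargin=5mm]
\item For the Wasserstein divergence and the nuclear norm, we estimate the realized loss $D(\Sigma_0,f(\hS))$ uniformly over a large class of maps $f$. The identity map gives the exact radius of the ambiguity set. The error bound holds for finite $n$ and does not depend on $p$. It involves $\PP$ only through the tail of the scalar $\|\xi\|_2$. No independence of coordinates, moment equivalence or spectral condition is needed.
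\item We deduce a shrinkage estimator that matches the oracle under the same conditions. Up to a vanishing error, it is at least as accurate as every estimator of~\cite{yrkn}, even if the divergence and the radius of the latter are chosen in hindsight.
\item We prove that our rate is minimax optimal up to a factor $\log\log n$ for the radius under both losses and for the regret under the nuclear norm.
\item We extend the guarantees to the Kullback-Leibler, Fisher-Rao, inverse Stein and symmetrized Stein divergences when $p$ is proportional to $n$ and $\Sigma_0$ is well-conditioned.
\end{itemize}

The closest precedent concerns discrete distributions. If $\xi$ ranges over the signed coordinate vectors, then $\Sigma_0$ and $\hS$ are diagonal and list the true and the empirical probabilities. Shrinkage then amounts to frequency smoothing in the sense of Good and Turing~\cite{good,hnsw,os}. Valiant and Valiant~\cite{vv} showed that the best smoothing in $\ell_1$-distance can be matched for every discrete distribution, and they noted that its error can be estimated. Our results carry this phenomenon over to arbitrary random vectors, for which $\Sigma_0$ and $\hS$ do not commute. Another precedent is due to Tiomoko and Couillet~\cite{tc}, who estimate the Wasserstein divergence between $\Sigma_0$ and a \emph{fixed} matrix and propose to estimate $\Sigma_0$ by optimizing the result. Their analysis assumes independent components and $p<n$.

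Several of our tools are known. Estimating a non-smooth functional through an approximating polynomial, and proving lower bounds with two nearly indistinguishable priors, are ideas from~\cite{cailow,lns,wuyang}. The scalar version of our approximation step appears in~\cite{jhw}. Traces of powers of $\Sigma_0$ were estimated by cycles of independent samples in~\cite{kv,lnw}. Related polynomial methods, and a separate treatment of large and small eigenvalues, are used for quantum states~\cite{cgw,pstw}. The new steps here control a matrix that depends on the whole sample, uniformly in $f$, and retain the scalar approximation rate without commutativity.

\textbf{Notation.} We write $\PSD$ for the positive semidefinite cone and $\|\cdot\|$, $\|\cdot\|_\Fr$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms. Functions act on symmetric matrices through their eigenvalues. Unless stated otherwise, $c$ and $C$ are positive universal constants that may change between lines. We set
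\[
\ell=\log n\qquad\text{and}\qquad\delta_n=\frac{\log\log n}{\sqrt{\log n}}.
\]

\section{Overview of Main Results}

We measure errors with the Wasserstein divergence or the nuclear norm,
\[
\DW(\Sigma,X)=\Tr\Sigma+\Tr X-2\Tr\big[(X^{1/2}\Sigma X^{1/2})^{1/2}\big],\qquad \DN(\Sigma,X)=\|\Sigma-X\|_*.
\]
Both are finite for singular matrices and have the natural scale $D(\Sigma_0,0)=\Tr\Sigma_0$ in every dimension. Until Section~\ref{sec:invariant}, $D$ stands for either of them.

\begin{informaltheorem}[Estimation of the loss (informal)]
Let $\PP$ be any distribution on the unit ball of $\R^p$. There is a statistic $\he(f)$ that differs from $D(\Sigma_0,f(\hS))$ by $\mathcal O(\delta_n)$, simultaneously for all regular shrinkage maps $f$ with $f(0)=0$ and uniformly in $\PP$ and $p$. If $p=\mathcal O(n)$, then the condition $f(0)=0$ can be dropped.
\end{informaltheorem}

Ordinary validation cannot deliver such a statistic. As $f(\hS)$ uses all samples, we can hold out only a vanishing fraction of them without changing the matrix to be assessed. The sample covariance matrix of the holdout set is then a far worse proxy for $\Sigma_0$ than $\hS$ is, and substituting it for $\Sigma_0$ creates a bias of constant order.

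We proceed in three steps instead. First, we show that $f(\hS)$ barely changes when a few samples are removed, even if $f$ is very steep. This reduces all maps to $n^{o(1)}$ matrices that are independent of the holdout set. Second, we show that the remaining samples estimate $\Sigma_0$ well on eigenspaces with eigenvalues above $C\ell/n$, while $\Sigma_0$ has norm $\mathcal O(\ell/n)$ on the complement. Third, on that complement we approximate the loss by polynomials in $\Sigma_0$ of degree about $\ell/\log\ell$, which the holdout set estimates without bias.

\section{Distribution-Free Covariance Shrinkage}

Section~\ref{sec:ass} describes the setting, Section~\ref{sec:con} constructs $\he(f)$, and Section~\ref{sec:prop} derives the consequences for shrinkage and for ambiguity sets.

\subsection{Assumptions}\label{sec:ass}

Our only assumption on $\PP$ fixes the unit of measurement. Corollary~\ref{cor:cons} below removes it.

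\begin{assumption}[Normalization]\label{ass:scale}
We have $\Tr\Sigma_0=\EE\|\xi\|_2^2\le1$.
\end{assumption}

The error bounds involve a truncation level $B\ge1$ and the tail mass
\[
\tau(B)=\EE\big[\|\xi\|_2^2\,\mathbf 1\{\|\xi\|_2^2>B\}\big].
\]
For data in the unit ball we have $\tau(1)=0$. Some term of this kind is unavoidable, since an atom too rare to be observed may carry most of $\Sigma_0$~\cite{bs}.

\begin{definition}[Regular shrinkage maps]\label{def:F}
The class $\F$ consists of all $f:\R_+\to\R_+$ that are Lipschitz continuous with constant $n^{\log n}$ and piecewise monotone with at most $M=\lceil\ell^{1/4}\rceil$ pieces. For an integer $r\ge n$, we set $\F_r=\F$ if $p\le r$ and $\F_r=\{f\in\F:f(0)=0\}$ if $p>r$. We also set
\[
\hF_r=\{f\in\F_r:\Tr f(\hS)\le4\}.
\]
\end{definition}

The choice $r=n$ gives dimension-free bounds, while $r=\max\{n,p\}$ admits invertible estimators when $p>n$. The trace constraint does not restrict the oracle, because $\Tr X>4$ implies $D(\Sigma_0,X)>1\ge D(\Sigma_0,0)$.

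The class is large. If the distinct eigenvalues of $\hS$ are at least $4n^{-\log n}$ apart, then linear interpolation shows that every order-preserving shrinkage estimator of trace at most $4$ arises from some $f\in\F$. Moreover, $\F_n$ contains the eigenvalue map $s(\gamma,\cdot)$ of each of the seven divergences in \cite[Table~1]{yrkn}, for every $\gamma$. Indeed, these maps are non-decreasing because the generators have negative mixed derivatives. They are $1$-Lipschitz because $s(\gamma,t)/t$ is at most $1$ and non-increasing in $t$ \cite[Lemma~1]{yrkn}.

Two examples explain the restrictions. If $\xi$ ranges over coordinate vectors of slightly different generic lengths, then the positive eigenvalues of $\hS$ are distinct, and an unrestricted oracle simply reads off the true variance of every observed coordinate. Next, let $p=3n^3$. The uniform distribution on all signed coordinate vectors cannot be told apart from the uniform distribution on a random third of the axes. Matching the constant map $1/p$ in the first case forces a nuclear loss of $4/3-o(1)$ in the second, where the zero map has loss $1$. Thus, maps with $f(0)>0$ cannot be matched in all dimensions.

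\subsection{Construction of the Loss Estimator}\label{sec:con}

\begin{theorem}[Estimation of the loss (formal)]\label{thm:main}
For all $n\ge16$, $p\ge1$, $r\ge n$ and $B\ge1$, there is a statistic $\he(f)$ such that every $\PP$ satisfying Assumption~\ref{ass:scale} obeys
\[
\EE\Big[\sup_{f\in\hF_r}\big|\he(f)-D(\Sigma_0,f(\hS))\big|\Big]\le C\Delta,\qquad\text{where}\qquad\Delta=\sqrt{\frac{Br}{n}}\,\delta_n+\sqrt{\tau(B)}.
\]
In particular, if $\|\xi\|_2\le1$, $B=1$ and $r=n$, then $\Delta=\delta_n$ for every $p$.
\end{theorem}

All losses in the theorem lie in $[0,5]$. We may therefore assume that $n$ exceeds a large universal constant, that $B\le\ell$ and that $r\le n\ell$, for otherwise $\he\equiv0$ will do. Define
\[
k=\Big\lfloor\frac{\ell}{40\log\ell}\Big\rfloor,\qquad b=\Big\lfloor\frac n{\ell^7}\Big\rfloor,\qquad m=kb,\qquad h=\frac{\ell^2}n,\qquad\lambda=\frac{100B\ell}n,\qquad L=5\lambda.
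\]
We call the first $n-m$ samples the \emph{training set} and divide the others into $k$ \emph{holdout blocks} of size $b$. Let
\[
S=\frac1n\sum_{i\le n-m}\xi_i\xi_i^\top=V\Diag(\sigma)V^\top,\qquad\sigma_1\ge\dots\ge\sigma_p,
\]
where the orthogonal matrix $V$ depends only on $S$. We write $\txi=\xi\,\mathbf 1\{\|\xi\|_2^2\le B\}$ for a truncated observation and set $\tS=\EE[\txi\txi^\top]$. Each step of the construction comes with one proposition, proved in Appendix~\ref{app:main}.

In the first step, we cap $f\in\hF_r$ by setting $g=\min\{f,h\}$, and we record the observable correction
\[
c_f=D(\hS,f(\hS))-D(\hS,g(\hS)).
\]
Next, we round each $g(\sigma_i)$ down to the grid that consists of $0$ and those numbers $h(1+\ell^{-1/2})^{-j}$, $j=0,1,\dots$, that are at least $1/(r\ell)$. We cut $\{1,\dots,p\}$ into consecutive groups of $w=\lfloor n/\ell^4\rfloor$ indices, the last of which may be shorter, and replace each rounded value by the minimum over its group. With $y$ denoting the resulting vector, we set $Y_f=V\Diag(y)V^\top$.

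\begin{proposition}[Reduction to a finite family]\label{prop:net}
There is a set $\N$ of at most $n^{1/10}$ matrices, determined by the training set, with the following properties.
\begin{enumerate}[label=(\roman*)]
\item Every $Y\in\N$ is diagonal in the basis $V$, has trace at most $5$ and rank at most $r$, and has its non-zero eigenvalues in $[h/\ell^4,h]$.
\item If $\Tr\hS\le n$, then $Y_f\in\N$ and $\DW(g(\hS),Y_f)\le C/\ell$ for all $f\in\hF_r$.
\item We have $\EE\big[\sup_{f\in\hF_r}\min\{5,|D(\Sigma_0,f(\hS))-c_f-D(\Sigma_0,Y_f)|\}\big]\le C\Delta$.
\end{enumerate}
\end{proposition}

In the second step, we let $P$ be the spectral projection of $S$ onto the eigenvalues above $\lambda$, and we set $Q=I-P$ and $\Gamma=Q\tS Q$.

\begin{proposition}[Localization]\label{prop:loc}
We have $\EE[\DW(\Sigma_0,PSP+\Gamma)^{1/2}]\le C\Delta$. Moreover, $\|\Gamma\|\le L$ with probability at least $1-1/n$.
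\end{proposition}

Every $Y\in\N$ commutes with $P$, and therefore
\begin{equation}\label{eq:split}
D(PSP+\Gamma,Y)=D(PSP,PYP)+D(\Gamma,QYQ).
\end{equation}
Only the last term is unobservable. In the third step, we estimate it. Let $\Gamma_l$ be the average of $Q\txi_i\txi_i^\top Q$ over the $l$-th holdout block. For a polynomial $q(t)=\sum_{d=1}^ka_dt^d$ and symmetric matrices $A$ and $R$, define
\[
U(q;A,R)=\sum_{d=1}^ka_d\Tr\big[(A+R\Gamma_1R)\cdots(A+R\Gamma_dR)\big].
\]
Given the training set, this is an unbiased estimator of $\Tr q(A+R\Gamma R)$. We use the following polynomials.

\begin{lemma}[Approximation in total variation]\label{lem:poly}
For all $x,z>0$ there is a polynomial $q_{x,z}$ of degree at most $k$ with $q_{x,z}(0)=0$ and $|q_{x,z}'|\le1$ on $[-x,z]$ such that
\[
\int_{-x}^z|q_{x,z}'(t)-\sign t|\,\mathrm dt\le\frac{C\sqrt{x(x+z)}}k.
\]
The polynomial $q_{1,1}$ can be chosen even.
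\end{lemma}

Let $X=QYQ$ with $Y\in\N$. Set $x_j=2^{-j}h$ and $K=\lceil\ell\rceil$, and obtain $X_j$ from $X$ by replacing all eigenvalues above $x_j$ with $0$. Thus, $X_0=X$ and $X_K=0$. With the polynomials $q_j=q_{x_j,L}$ and $\bar q_j(t)=\sqrt{x_jL}\,q_{1,1}(\sqrt{t/(x_jL)})$, we define
\[
T(X)=\begin{cases}\displaystyle\Tr\Gamma_1+\sum_{j=0}^{K-1}\big(U(q_j;-X_j,I)-U(q_j;-X_{j+1},I)\big)&\text{if }D=\DN,\\[2ex]
\displaystyle\Tr\Gamma_1+\Tr X-2\sum_{j=0}^{K-1}\big(U(\bar q_j;0,X_j^{1/2})-U(\bar q_j;0,X_{j+1}^{1/2})\big)&\text{if }D=\DW.\end{cases}
\]
The two matrices in the $j$-th summand differ only through the eigenvalues of $X$ of order $x_j$. By interlacing, their approximation errors cancel except for a term proportional to the number of these eigenvalues. This cancellation substitutes for commutativity.

\begin{proposition}[Validation]\label{prop:val}
Conditionally on any training set with $\|\Gamma\|\le L$, we have
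\[
\EE\Big[\max_{Y\in\N}|T(QYQ)-D(\Gamma,QYQ)|\Big]\le C\Delta.
\]
\end{proposition}

Finally, we let $\he(f)$ be the projection onto $[0,5]$ of
\begin{equation}\label{eq:est}
c_f+D(PSP,PY_fP)+T(QY_fQ).
\end{equation}
Appendix~\ref{app:end} combines the three propositions into a proof of Theorem~\ref{thm:main}.

\subsection{Properties of the Resulting Estimators}\label{sec:prop}

\subsubsection{Oracle Optimality}
Let $f^\star$ minimize $\he$ over $\hF_r$ to within $1/n$, and set $X^\star=f^\star(\hS)$. The \emph{regret} of an estimator is its loss minus that of the oracle.

\begin{theorem}[Oracle inequality]\label{thm:oracle}
If Assumption~\ref{ass:scale} holds, then
\[
\EE\big[D(\Sigma_0,X^\star)\big]\le\EE\Big[\inf_{f\in\F_r}D(\Sigma_0,f(\hS))\Big]+C\Delta.
\]
The same is true if both $f^\star$ and the oracle are restricted to non-decreasing maps.
\end{theorem}

The infimum is inside the expectation, so the oracle knows $\Sigma_0$ as well as the sample. The gain over the estimators of~\cite{yrkn} can be of constant order. For example, if $\xi$ is uniform on the signed coordinate vectors of $\R^n$, then the oracle has zero loss, and $X^\star$ has risk $\mathcal O(\delta_n)$. Every estimator with $0\preceq X\preceq\hS$ vanishes on the unobserved coordinates and thus has risk at least $(1-1/n)^n\approx1/e$.

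\subsubsection{Tight Ambiguity Sets}
Let $\|\xi\|_2\le1$, and write $\he=\he(\mathrm{id})$ for $B=1$ and $r=n$. By Theorem~\ref{thm:main} and Markov's inequality, the following holds with probability at least $1-\eta$, for every such distribution and every $p$:
\[
\Sigma_0\in\mathcal B_\eps(\hS)\ \text{ if }\eps\ge\he+C\delta_n/\eta\qquad\text{and}\qquad\Sigma_0\notin\mathcal B_\eps(\hS)\ \text{ if }\eps<\he-C\delta_n/\eta.
\]
The next result covers unbounded data of unknown scale. Let $\hat s$ be the smallest integer power of $2$ that is at least $2\Tr\hS$. We apply the construction with $B=\log\ell$ to the samples $\xi_i/\sqrt{\hat s}$ and multiply its outputs by $\hat s$. If $\hS=0$, then we output $0$.

\begin{corollary}[Universal consistency]\label{cor:cons}
Let $\PP$ and $p$ depend on $n$ in any way such that the variables $\|\xi\|_2^2/\EE\|\xi\|_2^2$ are uniformly integrable, and let $r=\mathcal O(n)$. Then, in probability,
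\[
\frac{\he-D(\Sigma_0,\hS)}{\Tr\Sigma_0}\to0\qquad\text{and}\qquad\frac{D(\Sigma_0,X^\star)-\inf_{f\in\F_r}D(\Sigma_0,f(\hS))}{\Tr\Sigma_0}\to0.
\]
\end{corollary}

The hypothesis holds whenever $\EE\|\xi\|_2^4=\mathcal O((\EE\|\xi\|_2^2)^2)$. It thus covers all Gaussian distributions, however ill-conditioned, and all distributions on spheres, such as those of normalized kernel features or categorical data.

\subsubsection{Minimax Optimality}
A logarithmic rate is unavoidable at this level of generality.

\begin{theorem}[Lower bounds]\label{thm:lower}
For all large $n$, each of the following statements holds in a suitable dimension $p$. The suprema range over the distributions on the unit sphere of $\R^p$.
\begin{enumerate}[label=(\roman*)]
\item For $D\in\{\DW,\DN\}$, every statistic $\he$ satisfies $\sup_\PP\EE|\he-D(\Sigma_0,\hS)|\ge c/\sqrt{\log n}$.
\item Every estimator $X\in\PSD$ satisfies $\sup_\PP\EE[\DN(\Sigma_0,X)-\inf_{f\in\F_n}\DN(\Sigma_0,f(\hS))]\ge c/\sqrt{\log n}$.
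\item Every estimator $X\in\PSD$ satisfies $\sup_\PP\EE[\DW(\Sigma_0,X)-\inf_{f\in\F_n}\DW(\Sigma_0,f(\hS))]\ge c/\log n$.
\end{enumerate}
Statements (ii) and (iii) remain true if the oracle is restricted to non-decreasing maps.
\end{theorem}

The proof uses only distributions on coordinate vectors. In (i) and (ii), arbitrary distributions are therefore no harder than discrete ones, up to a factor $\log\log n$. We do not know whether this factor can be removed. For the Wasserstein regret, our results only place the minimax rate between $1/\log n$ and $\delta_n$.

\subsubsection{Computation}
Evaluating $\he(f)$ requires the eigendecompositions of $\hS$ and $S$ and $\mathcal O(\ell^2)$ matrix products. Minimizing it over non-decreasing maps reduces to polynomially many convex programs whenever $\Tr\hS\le n$. To see this, fix $Y_f\in\N$ and the number of eigenvalues of $\hS$ at which $f$ exceeds $h$. The constraints are then linear in the values of $f$ on the spectra of $\hS$ and $S$, and~\eqref{eq:est} is convex in these values. Our constants are chosen for the proofs, and the bounds become informative only for very large $n$. We make no claim about numerical performance.

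\section{Affine-Invariant Divergences}\label{sec:invariant}

Four of the divergences in~\cite{yrkn} have the form $D_\varphi(\Sigma,X)=\Tr\varphi(X^{-1/2}\Sigma X^{-1/2})$. The Kullback-Leibler, Fisher-Rao, inverse Stein and symmetrized Stein divergences correspond to
\[
\varphi(t)=\tfrac12(t-1-\log t),\qquad(\log t)^2,\qquad\tfrac12(t^{-1}-1+\log t)\qquad\text{and}\qquad\tfrac12(t+t^{-1}-2),
\]
respectively. They blow up near singular matrices, so we bound the condition number, as is customary in random matrix theory. The dependence between the coordinates of $\xi$ remains arbitrary.

\begin{theorem}[Affine-invariant divergences]\label{thm:inv}
Let $\varphi$ be locally Lipschitz continuous on $(0,\infty)$, let $\kappa\ge1$, and let $n/\kappa\le p\le\kappa n$. Denote by $\mathcal G$ the set of all $f\in\F$ with values in $\mathcal I=[1/(\kappa p),1/p]$. There is a statistic $\he_\varphi(f)$ such that, whenever the spectrum of $\Sigma_0$ lies in $\mathcal I$,
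\[
\frac1p\,\EE\Big[\sup_{f\in\mathcal G}\big|\he_\varphi(f)-D_\varphi(\Sigma_0,f(\hS))\big|\Big]\le C_{\kappa,\varphi}\Big(\frac1{\sqrt{\log n}}+\tau(\log n)\Big).
\]
Consequently, a minimizer of $\he_\varphi$ over $\mathcal G$ has expected regret at most twice this bound under the loss $D_\varphi/p$.
\end{theorem}

\begin{thebibliography}{99}\small
\bibitem{bs} R.~R. Bahadur and L.~J. Savage, \emph{The nonexistence of certain statistical procedures in nonparametric problems}, Ann. Math. Statist., 27 (1956).
\bibitem{bartz} D.~Bartz, \emph{Cross-validation based nonlinear shrinkage}, arXiv:1611.00798.
\bibitem{bhatia} R.~Bhatia, \emph{Matrix Analysis}, Springer, 1997.
\bibitem{bjl} R.~Bhatia, T.~Jain and Y.~Lim, \emph{On the Bures-Wasserstein distance between positive definite matrices}, Expo. Math., 37 (2019).
\bibitem{boileau} P.~Boileau, N.~S. Hejazi, M.~J. van der Laan and S.~Dudoit, \emph{Cross-validated loss-based covariance matrix estimator selection in high dimensions}, arXiv:2102.09715.
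\bibitem{cailow} T.~T. Cai and M.~G. Low, \emph{Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional}, Ann. Statist., 39 (2011).
\bibitem{scope} R.~Chen, V.~A. Nguyen and H.~Xu, \emph{SCOPE: Spectral concentration by distributionally robust joint covariance-precision estimation}, arXiv:2511.14146.
\bibitem{cgw} Z.~Chen, M.~Gao and Q.~Wang, \emph{Optimal trace distance estimation}, arXiv:2611.32530.
\bibitem{dl} R.~A. DeVore and G.~G. Lorentz, \emph{Constructive Approximation}, Springer, 1993.
\bibitem{dly} X.~Ding, Y.~Li and F.~Yang, \emph{Eigenvector distributions and optimal shrinkage estimators for large covariance and precision matrices}, arXiv:2404.14751.
\bibitem{dgj} D.~L. Donoho, M.~Gavish and I.~M. Johnstone, \emph{Optimal shrinkage of eigenvalues in the spiked covariance model}, Ann. Statist., 46 (2018).
\bibitem{good} I.~J. Good, \emph{The population frequencies of species and the estimation of population parameters}, Biometrika, 40 (1953).
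\bibitem{hnsw} Y.~Han, J.~Niles-Weed, Y.~Shen and Y.~Wu, \emph{Besting Good-Turing: Optimality of non-parametric maximum likelihood for distribution estimation}, arXiv:2509.07355.
\bibitem{jhw} J.~Jiao, Y.~Han and T.~Weissman, \emph{Minimax estimation of the $L_1$ distance}, IEEE Trans. Inform. Theory, 64 (2018).
\bibitem{ka1} H.~Karamikabir and M.~Arashi, \emph{Restricted nonlinear shrinkage of high-dimensional residual covariance matrices in multivariate regressions}, arXiv:2607.20576.
\bibitem{ka2} H.~Karamikabir and M.~Arashi, \emph{Marginal-free nonlinear shrinkage of normal-scores correlation matrices in high-dimensional nonparanormal models}, arXiv:2607.19825.
\bibitem{kv} W.~Kong and G.~Valiant, \emph{Spectrum estimation from samples}, Ann. Statist., 45 (2017).
\bibitem{lam} C.~Lam, \emph{Nonparametric eigenvalue-regularized precision or covariance matrix estimator}, Ann. Statist., 44 (2016).
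\bibitem{lp} O.~Ledoit and S.~P\'ech\'e, \emph{Eigenvectors of some large sample covariance matrix ensembles}, Probab. Theory Related Fields, 151 (2011).
\bibitem{lw20} O.~Ledoit and M.~Wolf, \emph{Analytical nonlinear shrinkage of large-dimensional covariance matrices}, Ann. Statist., 48 (2020).
\bibitem{lns} O.~Lepski, A.~Nemirovski and V.~Spokoiny, \emph{On estimation of the $L_r$ norm of a regression function}, Probab. Theory Related Fields, 113 (1999).
\bibitem{lnw} Y.~Li, H.~L. Nguyen and D.~P. Woodruff, \emph{On sketching matrix norms and the top singular vector}, SODA, 2014.
\bibitem{linpan} Z.~Lin and G.~Pan, \emph{Eigenvector overlaps in large sample covariance matrices and nonlinear shrinkage estimators}, arXiv:2404.18173.
\bibitem{os} A.~Orlitsky and A.~T. Suresh, \emph{Competitive distribution estimation}, arXiv:1503.07940.
\bibitem{pstw} A.~Pelecanos, J.~Spilecki, E.~Tang and J.~Wright, \emph{The Keyl-Werner algorithm is not optimal for spectrum estimation}, arXiv:2607.27117.
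\bibitem{ps} R.~T. Powers and E.~St{\o}rmer, \emph{Free states of the canonical anticommutation relations}, Comm. Math. Phys., 16 (1970).
\bibitem{stein} C.~Stein, \emph{Estimation of a covariance matrix}, Rietz Lecture, 1975.
\bibitem{tc} M.~Tiomoko and R.~Couillet, \emph{Random matrix-improved estimation of the Wasserstein distance between two centered Gaussian distributions}, arXiv:1903.03447.
\bibitem{tropp} J.~A. Tropp, \emph{An introduction to matrix concentration inequalities}, Found. Trends Mach. Learn., 8 (2015).
\bibitem{vv} G.~Valiant and P.~Valiant, \emph{Instance optimal learning of discrete distributions}, STOC, 2016; arXiv:1504.05321.
\bibitem{wuyang} Y.~Wu and P.~Yang, \emph{Minimax rates of entropy estimation on large alphabets via best polynomial approximation}, IEEE Trans. Inform. Theory, 62 (2016).
\bibitem{yrkn} M.-C. Yue, Y.~Rychener, D.~Kuhn and V.~A. Nguyen, \emph{A geometric unification of distributionally robust covariance estimators: Shrinking the spectrum by inflating the ambiguity set}, arXiv:2405.20124.
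\end{thebibliography}

\appendix
\section*{Appendix}
Appendix~\ref{app:main} proves Theorem~\ref{thm:main}. Appendices~\ref{app:prop} and~\ref{app:inv} prove the results of Sections~\ref{sec:prop} and~\ref{sec:invariant}, respectively.

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We first collect some facts about $\rho=\DW^{1/2}$. It is a metric on $\PSD$, and by~\cite{bjl},
\begin{equation}\label{eq:factor}
\rho(A,A')=\min\big\{\|G-G'\|_\Fr: G,G'\in\R^{p\times p},\ GG^\top=A,\ G'G'^\top=A'\big\}.
\end{equation}
Hence, $|\sqrt{\Tr A}-\sqrt{\Tr A'}|\le\rho(A,A')$. The inequality $\|A^{1/2}-A'^{1/2}\|_\Fr^2\le\|A-A'\|_*$ of~\cite{ps} and the identity $A-A'=(G-G')G^\top+G'(G-G')^\top$ give
\begin{equation}\label{eq:compare}
\rho(A,A')^2\le\|A-A'\|_*\le\rho(A,A')\big(\sqrt{\Tr A}+\sqrt{\Tr A'}\big).
\end{equation}
If $\Tr A\le5$ and $\Tr X\le5$, then the triangle inequality thus implies for both losses that
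\begin{equation}\label{eq:cont}
|D(A,X)-D(A',X')|\le C(u+u^2),\qquad\text{where }u=\rho(A,A')+\rho(X,X').
\end{equation}
Note that $\min\{5,C(u+u^2)\}$ is at most a constant times $u$. Both losses are additive over orthogonal direct sums.

\subsection{Proof of Proposition~\ref{prop:net}}

The following lemma shows that the steepness of a map affects its stability only logarithmically.

\begin{lemma}[Stability under the removal of samples]\label{lem:stab}
Suppose that $\Tr\hS\le n$. If $g:\R_+\to\R$ has total variation at most $v\le1$ and Lipschitz constant $\Lambda\ge1$, then
\[
\|g(\hS)-g(S)\|_*\le C\big(vm\log(n\Lambda)+1/n\big).
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:stab}]
As $0\preceq S\preceq\hS$, both matrices vanish on the kernel of $\hS$. We may therefore work on the range of $\hS$, whose dimension is at most $n$. Set $\nu=(n^2\Lambda)^{-2}$ and
\[
\psi(t)=\frac12+\frac1\pi\arctan\frac t\nu=\frac12+\frac1\pi\int_\nu^\infty\operatorname{Re}\frac1{t-\mathrm iy}\,\mathrm dy,\qquad g_\nu(t)=g(0)+\int_0^\infty\psi(t-s)g'(s)\,\mathrm ds.
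\]
The function $\psi$ differs from the unit step function by at most $1/2$ everywhere and by at most $\sqrt\nu$ outside $[-\sqrt\nu,\sqrt\nu]$. Thus, $|g-g_\nu|\le(\Lambda+v)\sqrt\nu\le2/n^2$ on $\R_+$.

For real $s$, the difference of the resolvents of $\hS$ and $S$ at $s+\mathrm iy$ has spectral norm at most $2/y$. By the resolvent identity, its rank is at most $m$, and its nuclear norm is at most $\|\hS-S\|_*/y^2\le n/y^2$. Integrating $2m/y$ over $[\nu,n]$ and $n/y^2$ over $[n,\infty)$ yields
\[
\|\psi(\hS-sI)-\psi(S-sI)\|_*\le2m\log(n/\nu)+1.
\]
Hence, $\|g(\hS)-g(S)\|_*\le v(2m\log(n/\nu)+1)+4/n$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:net}]
Let $\N$ consist of all matrices $V\Diag(y)V^\top$ of trace at most $5$ such that $y$ has entries in the grid and, for every positive grid point $a$, the set $\{i:y_i\ge a\}$ is a union of at most $M$ runs of consecutive groups inside $\{1,\dots,r\}$. As $hr\ell\le\ell^4$, assertion~(i) holds, and the grid has $\mathcal O(\sqrt\ell\log\ell)$ points. Each level set can be chosen in at most $(r/w+2)^{2M}$ ways. Therefore, $\log|\N|=\mathcal O(M\sqrt\ell\log^2\ell)$, which is at most $\ell/10$ for large $n$.

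As for assertion~(ii), note that $g$ has at most $M$ monotone pieces and values in $[0,h]$. Its total variation is thus at most $Mh$. Since $m\le n/\ell^6$, Lemma~\ref{lem:stab} with $\log\Lambda=\ell^2$ gives
\[
\|g(\hS)-g(S)\|_*\le CM/\ell^2\le1/\ell.
\]
In particular, the numbers $z_i=g(\sigma_i)$ sum to at most $5$. They vanish for $i>r$, because $p>r$ implies $g(0)=0$ and because $S$ has rank at most $n$. Let $z_i'$ be the rounded values. If $z_i'>0$, then $z_i\le(1+\ell^{-1/2})z_i'$, and otherwise $z_i\le2/(r\ell)$. Hence,
\[
\sum_i\big(\sqrt{z_i}-\sqrt{z_i'}\big)^2\le\frac5{4\ell}+\frac2\ell.
\]
The sequence $z'$ has at most $M$ monotone pieces. Taking minima over groups thus changes it by at most $wMh\le1/\ell$ in the $1$-norm and produces level sets of the required form. So $Y_f\in\N$, and~(ii) follows from~\eqref{eq:compare} and the triangle inequality for $\rho$.

As for assertion~(iii), let $\Pi$ be the spectral projection of $\hS$ onto the eigenvalues at which $f>h$. Its rank is at most $4/h$. Set $\Pi^\perp=I-\Pi$ and $Z=\Pi\hS\Pi+\Pi^\perp\Sigma_0\Pi^\perp$. The matrices $f(\hS)$ and $g(\hS)$ agree on the range of $\Pi^\perp$, so additivity gives
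\begin{equation}\label{eq:cf}
D(Z,f(\hS))-D(Z,g(\hS))=c_f.
\end{equation}
Write $\Sigma_0-\hS=E_1+E_2$ with $E_1=\tS-\frac1n\sum_{i\le n}\txi_i\txi_i^\top$. Then, $\EE\|E_1\|_\Fr^2\le B/n$ and $\EE\|E_2\|_*\le2\tau(B)$. Moreover,
\[
\Sigma_0-Z=(E_1-\Pi^\perp E_1\Pi^\perp)+(E_2-\Pi^\perp E_2\Pi^\perp).
\]
The first bracket has rank at most $8/h$ and Frobenius norm at most $\|E_1\|_\Fr$. Therefore,
\[
\rho(\Sigma_0,Z)^2\le\sqrt{8/h}\,\|E_1\|_\Fr+2\|E_2\|_*.
\]
This bound does not depend on $f$, and its mean is at most $\sqrt{8B}/\ell+4\tau(B)\le C\Delta^2$. By~\eqref{eq:cont}, we may replace $Z$ with $\Sigma_0$ in~\eqref{eq:cf} and then use~(ii) to replace $g(\hS)$ with $Y_f$. The event $\Tr\hS>n$ has probability at most $1/n$. This proves~(iii).
\end{proof}

\subsection{Proof of Proposition~\ref{prop:loc}}

\begin{lemma}[Replacement of the large block]\label{lem:block}
Every $A\in\PSD$ satisfies
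\[
\DW(A,PSP+QAQ)\le2\|A-S\|_\Fr^2/\lambda.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:block}]
Let $Z=PSP+QAQ$ and $E=A-Z=(A-S)-Q(A-S)Q$. Then, $QEQ=0$ and $\|E\|_\Fr\le\|A-S\|_\Fr$. Work in a common eigenbasis of $Z$ and $P$, and denote the eigenvalues of $Z$ by $z_i$. If the $i$-th or the $j$-th basis vector lies in the range of $P$, then $z_i+z_j\ge\lambda$, and we set $G_{ij}=E_{ij}/(z_i+z_j)$. Otherwise, we set $G_{ij}=0$. The symmetric matrix $G$ satisfies $GZ+ZG=E$ and
\[
\Tr[GZG]=\frac12\sum_{i,j}(z_i+z_j)G_{ij}^2\le\frac{\|E\|_\Fr^2}{2\lambda}.
\]
The matrix $(I+G)Z(I+G)=A+GZG$ is within $\rho$-distance $\sqrt{\Tr[GZG]}$ of $Z$ by~\eqref{eq:factor} and within the same distance of $A$ by~\eqref{eq:compare}. The triangle inequality proves the claim.
\end{proof}

We also need the following Bernstein inequality \cite[Theorem~7.7.1]{tropp}. If $Z_i$ are independent centered symmetric matrices with $\|Z_i\|\le a$ and $\sum_i\EE Z_i^2\preceq H$, then for all $t\ge\|H\|^{1/2}+a/3$,
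\begin{equation}\label{eq:bern}
\PP\Big[\lambda_{\max}\Big(\sum_iZ_i\Big)\ge t\Big]\le\frac{4\Tr H}{\|H\|}\exp\Big(-\frac{t^2/2}{\|H\|+at/3}\Big).
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:loc}]
Set $n'=n-m$, $\widetilde S=\frac1n\sum_{i\le n'}\txi_i\txi_i^\top$ and $A=\frac{n'}n\tS+S-\widetilde S\in\PSD$. Then,
\[
\EE\|A-S\|_\Fr^2\le B/n,\qquad\EE\|A-\tS\|_*\le\tau(B)+m/n,\qquad\|\Sigma_0-\tS\|_*=\tau(B).
\]
We pass from $\Sigma_0$ through $\tS$, $A$ and $PSP+QAQ$ to $PSP+\Gamma$. By~\eqref{eq:compare} and Lemma~\ref{lem:block},
\[
\EE\rho(\Sigma_0,PSP+\Gamma)\le\sqrt{\tau(B)}+2\sqrt{\tau(B)+m/n}+\sqrt{2B/(n\lambda)}\le C\Delta.
\]
The second claim is trivial if $\|\tS\|\le\lambda$. Otherwise, let $W=(\tS+\lambda I)^{-1/2}$ and $Z_i=W(\tS-\txi_i\txi_i^\top)W/n'$ for $i\le n'$. The hypotheses of~\eqref{eq:bern} hold with $a=B/(\lambda n')\le1/(50\ell)$ and $H=aW\tS W$. Here, $\|H\|\le a$ and $\Tr H/\|H\|\le2/\lambda\le n$. For $t=1/2$, the bound is at most $4n\exp(-3/(28a))\le1/n$. Outside this event, we have $\tS-\frac n{n'}\widetilde S\preceq\frac12(\tS+\lambda I)$, and thus $\tS\preceq4S+\lambda I$. As $QSQ\preceq\lambda I$, it follows that $\|\Gamma\|\le5\lambda=L$.
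\end{proof}

\subsection{Proof of Proposition~\ref{prop:val}}

\begin{proof}[Proof of Lemma~\ref{lem:poly}]
If $x/(x+z)\le k^{-2}$, then $q(t)=t$ has error $2x\le2\sqrt{x(x+z)}/k$. Otherwise, substitute $t=-x+(x+z)\sin^2(\vartheta/2)$ with $\vartheta\in[0,\pi]$. The point $t=0$ corresponds to an angle $\vartheta_0\le\pi\sqrt{x/(x+z)}$. Let $\chi$ be the $2\pi$-periodic extension of $\sign(|\vartheta|-\vartheta_0)$ from $[-\pi,\pi]$. Let $J$ be a Jackson kernel \cite[Chapter~7]{dl}, that is, an even non-negative trigonometric polynomial of degree at most $k-1$ whose integrals over $[-\pi,\pi]$ satisfy
\[
\int J(u)\,\mathrm du=1,\qquad\int|u|J(u)\,\mathrm du\le C/k,\qquad\int u^2J(u)\,\mathrm du\le C/k^2.
\]
The convolution $\chi*J$ is even and bounded by $1$. It is thus a polynomial in $t$ of degree at most $k-1$, and we let $q$ be its antiderivative with $q(0)=0$. For $\vartheta\in[0,\pi]$, we have $\chi(\vartheta-u)=\chi(\vartheta)$ unless $|\vartheta-\vartheta_0|\le|u|$. As $\mathrm dt\le\frac12(x+z)\vartheta\,\mathrm d\vartheta$, the error is at most
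\[
2(x+z)\int|u|(\vartheta_0+|u|)J(u)\,\mathrm du\le C(x+z)\Big(\frac{\vartheta_0}k+\frac1{k^2}\Big)\le\frac{C\sqrt{x(x+z)}}k.
\]
For $x=z=1$, replacing $q(t)$ with $(q(t)+q(-t))/2$ preserves all stated properties.
\end{proof}

\begin{lemma}[Variance of trace products]\label{lem:var}
Let $\zeta$ be a random vector with $\|\zeta\|_2^2\le\beta$ and $G=\EE[\zeta\zeta^\top]\preceq I$, and let $A$ be symmetric with $\|A+G\|\le1$. Let $G_1,\dots,G_k$ be independent averages of $b$ independent copies of $\zeta\zeta^\top$. If $q(t)=\sum_{d=0}^ka_dt^d$ is bounded by $1$ on an interval of length $1$ containing $0$, then
\[
\sum_{d=1}^ka_d\Tr[(A+G_1)\cdots(A+G_d)]
\]
has standard deviation at most $14^k\sqrt\beta\,(1+\beta/b)^{k/2}$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:var}]
Set $H=A+G$, and expand the product of the $d$ factors $H+(G_l-G)$. Terms corresponding to different sets of centered factors are uncorrelated. A term with $t\ge1$ centered factors is a multilinear form $\Tr[Z_1H^{j_1}\cdots Z_tH^{j_t}]$ evaluated at these factors. For any linear functional $\Phi$, we have $\EE\Phi(G_l-G)^2\le b^{-1}\EE\Phi(\zeta\zeta^\top)^2$. Applying this to one argument at a time bounds the second moment of the term by
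\[
b^{-t}\,\EE\prod_{i=1}^t(\zeta_i^\top H^{j_i}\zeta_{i+1})^2,
\]
where $\zeta_1,\dots,\zeta_t$ are independent copies of $\zeta$ and $\zeta_{t+1}=\zeta_1$. Bound the last factor by $\beta^2$, and then integrate over $\zeta_1,\dots,\zeta_{t-1}$ in this order. Since $G\preceq I$ and $\|H\|\le1$, each integration contributes at most $\beta$. Hence, the trace of the product has variance at most
\[
\sum_{t\ge1}\binom dt\frac{\beta^{t+1}}{b^t}\le\beta(1+\beta/b)^k.
\]
By Bernstein's growth bound, a polynomial of degree at most $k$ that is bounded by $1$ on $[-1,1]$ is bounded by $(2|z|+1)^k$ at any $z\in\mathbb C$. Thus, $|q|\le7^k$ on the unit circle, and Cauchy's estimate gives $\sum_d|a_d|\le(k+1)7^k\le14^k$. Minkowski's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:val}]
Fix $Y\in\N$ and $X=QYQ$. We first bound the bias. Let $H$ and $H'$ be symmetric matrices with spectra in an interval $\mathcal J$. By interlacing, their eigenvalue counting functions differ by at most the rank of $H-H'$. Integration by parts thus shows that every absolutely continuous function $e$ satisfies
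\begin{equation}\label{eq:rank}
|\Tr e(H)-\Tr e(H')|\le\operatorname{rank}(H-H')\int_{\mathcal J}|e'(t)|\,\mathrm dt.
\end{equation}
Let $r_j$ be the rank of $X_j-X_{j+1}$, which counts the eigenvalues of $X$ in $(x_j/2,x_j]$. By Proposition~\ref{prop:net}(i),
\[
\sum_jr_jx_j\le2\Tr X\le10,\qquad\sum_jr_j\sqrt{x_j}\le\sqrt2\Tr X^{1/2}\le\sqrt{10r}.
\]
For the nuclear norm, we have the telescoping identity
\[
\DN(\Gamma,X)=\Tr\Gamma+\sum_{j<K}\big(\|\Gamma-X_j\|_*-\|\Gamma-X_{j+1}\|_*\big).
\]
Both matrices in the $j$-th summand have spectra in $[-x_j,L]$. By~\eqref{eq:rank} with $e(t)=q_j(t)-|t|$ and by Lemma~\ref{lem:poly}, this summand is estimated with bias at most $Cr_j(x_j+\sqrt{x_jL})/k$.

For the Wasserstein divergence, we telescope $\Tr[(X_j^{1/2}\Gamma X_j^{1/2})^{1/2}]$ in the same way. The matrix $X_j^{1/2}\Gamma X_j^{1/2}$ has the same eigenvalues as $H_j=\Gamma^{1/2}X_j\Gamma^{1/2}$. The matrices $H_j$ and $H_{j+1}$ have spectra in $[0,x_jL]$ and differ by rank at most $r_j$. On this interval, $\bar q_j(t)-\sqrt t$ has total variation at most $C\sqrt{x_jL}/k$, so~\eqref{eq:rank} gives the same bound as before. In both cases,
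\[
|\EE T(X)-D(\Gamma,X)|\le C(1+\sqrt{Lr})/k\le C\sqrt{Br/n}\,\delta_n.
\]

We now bound the fluctuations with Lemma~\ref{lem:var}. For $U(q_j;-X_i,I)$ with $i\in\{j,j+1\}$, set $s=x_j+L$, and use $\zeta=Q\txi/\sqrt s$, $\beta=B/s$, $A=-X_i/s$ and the polynomial $q_j(st)/s$. For $U(\bar q_j;0,X_i^{1/2})$, set $s=x_jL$, and use $\zeta=X_i^{1/2}Q\txi/\sqrt s$, $\beta=B/L$, $A=0$ and the polynomial $\bar q_j(st)/\sqrt s$. As $1+B/(Lb)\le\ell^6$, each of these statistics has standard deviation at most
\[
14^k\ell^{3k}\sqrt{B(h+L)}\le C\ell^{4k}\sqrt{\ell^3/n}\le Cn^{1/10}\sqrt{\ell^3/n}.
\]
There are $2K$ of them, and $\Var(\Tr\Gamma_1)\le B/b$. Hence, $T(X)$ has standard deviation at most $n^{-1/3}$ for large $n$. The expected maximum of $|T-\EE T|$ over $\N$ is therefore at most $|\N|^{1/2}n^{-1/3}\le n^{-1/4}\le C\Delta$.
\end{proof}

\subsection{Completion of the Proof}\label{app:end}

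\begin{proof}[Proof of Theorem~\ref{thm:main}]
The error never exceeds $5$, and projecting onto $[0,5]$ cannot increase it. With probability at least $1-2/n$, we have $\Tr\hS\le n$ and $\|\Gamma\|\le L$. On this event, \eqref{eq:split} shows that the error of~\eqref{eq:est} is at most
\[
|D(\Sigma_0,f(\hS))-c_f-D(\Sigma_0,Y_f)|+\max_{Y\in\N}|D(\Sigma_0,Y)-D(PSP+\Gamma,Y)|+\max_{Y\in\N}|D(\Gamma,QYQ)-T(QYQ)|.
\]
Truncate each term at $5$, take the supremum over $f$, and integrate over this event. The first term contributes at most $C\Delta$ by Proposition~\ref{prop:net}(iii), the second by Proposition~\ref{prop:loc} and~\eqref{eq:cont}, and the third by Proposition~\ref{prop:val}.
\end{proof}

\section{Proofs of Section~\ref{sec:prop}}\label{app:prop}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
By the discussion after Definition~\ref{def:F}, the infimum may be taken over $\hF_r$. The regret of $f^\star$ is then at most $1/n$ plus twice the supremum in Theorem~\ref{thm:main}. The same argument applies to the non-decreasing maps, which include the zero map.
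\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cons}]
Uniform integrability implies that $\Tr\hS/\Tr\Sigma_0\to1$ in probability. With probability tending to $1$, the scale $\hat s$ is thus one of the three powers of $2$ in $[\Tr\Sigma_0,8\Tr\Sigma_0)$. For each of these deterministic scales, the rescaled distribution satisfies Assumption~\ref{ass:scale}, and $\Delta\to0$. Both losses are positively homogeneous, $\F_r$ is invariant under the rescaling $f\mapsto f(s\,\cdot)/s$, and the identity map belongs to $\hF_r$ after rescaling by $\hat s$. The claims follow from Theorems~\ref{thm:main} and~\ref{thm:oracle}, Markov's inequality and a union bound over the three scales.
\end{proof}

We now construct the priors for Theorem~\ref{thm:lower}. Let $\omega$ be the probability density proportional to $(\sin v/v)^8$. Its Fourier transform $\widehat\omega$ is an eightfold convolution of box functions, so it is positive on $(-8,8)$ and zero elsewhere. For $\chi(v)=\cos9v$ or $\chi(v)=\sin9v$, the functions $\omega_\pm=(1\pm\chi)\omega$ are therefore densities with the same first two moments as $\omega$. Up to positive constants, $|v|$, $|v|^3$ and $\sign v$ equal
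\[
\int_0^\infty\frac{1-\cos tv}{t^2}\,\mathrm dt,\qquad\int_0^\infty\frac{\cos tv-1+t^2v^2/2}{t^4}\,\mathrm dt,\qquad\int_0^\infty\frac{\sin tv}t\,\mathrm dt.
\]
The first two integrands are non-negative, and the third has uniformly bounded partial integrals. We may thus exchange integrals and find that
\begin{equation}\label{eq:nonzero}
\int|v|\,\omega(v)\cos9v\,\mathrm dv\ne0,\qquad\int|v|^3\omega(v)\cos9v\,\mathrm dv\ne0,\qquad\int\sign(v)\,\omega(v)\sin9v\,\mathrm dv\ne0.
\end{equation}
Indeed, these are non-zero multiples of $\int_0^\infty t^{-j}\widehat\omega(t-9)\,\mathrm dt$ for $j=2,4,1$, respectively.

Set $\alpha=(48\ell)^{-1/2}$, and fix $u_0\in\{0,1\}$. Let $\mu_\pm$ be the law of a Poisson variable with random mean $2(u_0+\alpha v)^2$, where $v\sim\omega_\pm$.

\begin{lemma}[Indistinguishable mixtures]\label{lem:tv}
The total variation distance between $\mu_+$ and $\mu_-$ is at most $Cn^{-3}$.
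\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:tv}]
For a real sequence $\phi$ bounded by $1$, the entire function $G(z)=\sum_{j\ge0}\phi_je^{-2z^2}(2z^2)^j/j!$ satisfies $|G(z)|\le\exp(4(\operatorname{Im}z)^2)$. The difference between the means of $\phi$ under $\mu_+$ and $\mu_-$ is twice the real or the imaginary part of
\[
\int G(u_0+\alpha v)\,\omega(v)\,e^{9\mathrm iv}\,\mathrm dv.
\]
As $|\omega(v+\mathrm iy)|\le Ce^{8y}|v+\mathrm iy|^{-8}$ for $y\ge0$, we may shift the contour to height $y=1/(8\alpha^2)$. The integral is thus at most $C\exp(4\alpha^2y^2-y)=Cn^{-3}$ in modulus.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Draw $v_1,\dots,v_{p-1}$ independently from $\omega_\pm$, and set $\theta_j=(u_0+\alpha v_j)^2$. The mean $\bar\theta$ of $\theta_j$ does not depend on the sign. We take $p=\lfloor n/\bar\theta\rfloor+1$ in (i) and (ii), and $p=n$ in (iii). Set $\theta_p=n-(p-1)\bar\theta$ and $\Theta=\sum_{j\le p}\theta_j$, so that $\EE\Theta=n$ and $\Var\Theta=\mathcal O(n)$. Let $\xi$ be the $j$-th coordinate vector with probability $\theta_j/\Theta$, multiplied by a random sign. This defines two priors on $\PP$. By~\eqref{eq:compare} and~\eqref{eq:cont}, replacing $\Sigma_0=\Diag(\theta)/\Theta$ with $\Sigma'=\Diag(\theta)/n$ changes the loss of any matrix of trace at most $4$ by $\mathcal O(n^{-1/4})$ in mean, which is negligible below.

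Given $\theta$, let $N_j$ be independent Poisson variables with means $2\theta_j$. List $N_j$ copies of each coordinate vector in random order and with random signs. With probability $1-o(1)$ the list has at least $n$ entries, and its first $n$ entries then form an independent sample from $\PP$. Up to an event of probability $o(1)$, the sample is thus a fixed randomized function of $(N_j)_{j\le p}$. As $p=\mathcal O(n\ell)$, Lemma~\ref{lem:tv} shows that its laws under the two priors are within total variation distance $o(1)$.

\textbf{Assertion (i):} Take $\chi(v)=\cos9v$. Let $d(a,a')=|a-a'|$ for $\DN$ and $d(a,a')=(\sqrt a-\sqrt{a'})^2$ for $\DW$, and set $R(t)=\EE\,d(t,N)$, where $N$ is Poisson with mean $t$. If we sum a Poisson$(\Theta)$ number of draws in place of $n$ draws, then $\hS$ changes by $\mathcal O_\PP(n^{-1/2})$ in nuclear norm, and the coordinate counts become independent Poisson$(\theta_j)$ variables. By~\eqref{eq:cont} and Chebyshev's inequality,
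\[
D(\Sigma_0,\hS)=\frac{p-1}n\,\EE_\pm R(\theta_1)+\mathcal O_\PP(n^{-1/4}).
\]
For $\DN$, take $u_0=1$, so that $p/n\to1$. We have $R(t)=2te^{-t}(1+\max\{t-1,0\})$ for $t\le2$ and $R(t)\le2t$ for all $t$. Hence, for some constant $c_1$ and uniformly in $u\in\R$,
\[
R((1+u)^2)=R(1)+c_1u+(2/e)|u|+\mathcal O(u^2).
\]
For $\DW$, take $u_0=0$, so that $p/n$ is of order $\alpha^{-2}$. As $t-t^2/2\le\EE\sqrt N\le t$, we have uniformly in $u\in\R$ that
\[
R(u^2)=2u^2-2|u|^3+\mathcal O(|u|^5).
\]
In both cases, \eqref{eq:nonzero} shows that $D(\Sigma_0,\hS)$ concentrates to within $o(\alpha)$ at two values that are at least $c\alpha$ apart. Since the priors are indistinguishable, every statistic errs by at least $c\alpha/3$ with probability $1/2-o(1)$ under one of them. This proves~(i).

For the remaining assertions, we choose the sign of the prior by a fair coin, so that each $v_j$ has density $\omega$. Given the sign and $v_j$, the law of the counts $(N_i)_{i\le p}$ is within total variation distance $2|\theta_j-u_0^2|+Cpn^{-3}$ of a law that depends on neither, and this distance tends to $0$ in mean. Hence, for every bounded loss $\psi$,
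\begin{equation}\label{eq:noinfo}
\EE\,\psi(v_j,\hat a)\ge\inf_{a\in\R}\int\psi(v,a)\,\omega(v)\,\mathrm dv-o(1)
\end{equation}
uniformly over $j<p$ and all statistics $\hat a$. The bound extends to $\psi=|v-a|$ and $\psi=(|v|-a)^2$. To see this, truncate $\psi$ at a level that is sent to infinity after $n$. The truncated infima converge by Dini's theorem because they can be restricted to a fixed compact set. We may also assume that $\Tr X\le4$, since otherwise the zero matrix has smaller loss. In both cases below we have $p\le n$, so that $\F_n=\F$.

\textbf{Assertion (ii):} Take $u_0=1$ and $\chi(v)=\sin9v$. Then, $m_1=\int|v|\omega=\int|v|\omega_\pm$. By~\eqref{eq:nonzero}, zero is not a median of $\omega_\pm$. The medians $a_\pm$ thus satisfy $\int|v-a_\pm|\omega_\pm=m_1-\gamma$ for a constant $\gamma>0$. The constant map $(1+2\alpha a_\pm)/n$ has expected loss $2\alpha(m_1-\gamma)+o(\alpha)$. On the other hand, writing $nX_{jj}=1+2\alpha\hat a_j$, we have
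\[
\DN(\Sigma',X)\ge\frac1n\sum_{j<p}\big(2\alpha|v_j-\hat a_j|-\alpha^2v_j^2\big).
\]
By~\eqref{eq:noinfo}, the mean of the right-hand side is at least $2\alpha m_1-o(\alpha)$. This proves~(ii).

\textbf{Assertion (iii):} Take $u_0=0$ and $\chi(v)=\cos9v$. The numbers $a_\pm=\int|v|\omega_\pm$ differ by~\eqref{eq:nonzero}. With probability $1-\mathcal O(1/n)$, the last diagonal entry of $\hS$ exceeds $3/4$. Consider the map that equals $\alpha^2a_\pm^2/n$ on $[0,1/4]$, equals $\theta_p/n$ on $[3/4,\infty)$ and is affine in between. Its expected loss is $\alpha^2\Var_{\omega_\pm}|v|+o(\alpha^2)$. On the other hand, comparing row norms in~\eqref{eq:factor} gives
\[
\DW(\Sigma',X)\ge\sum_{j<p}\Big(\sqrt{\theta_j/n}-\sqrt{X_{jj}}\Big)^2.
\]
By~\eqref{eq:noinfo}, the mean of the right-hand side is at least $\alpha^2\Var_\omega|v|-o(\alpha^2)$. The variance under $\omega$ exceeds the average of the variances under $\omega_\pm$ by $(a_+-a_-)^2/4>0$. This proves~(iii).
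\end{proof}

\section{Proof of Theorem~\ref{thm:inv}}\label{app:inv}

\begin{proof}[Proof of Theorem~\ref{thm:inv}]
Constants may now depend on $\kappa$ and $\varphi$, and we may assume that $n$ is large. We use the construction of Section~\ref{sec:con} with $B=\ell$ and $r=\max\{n,p\}$, but we form the holdout averages $\Gamma_l$ with $Q=I$. We have $\mathcal G\subseteq\hF_r$, and the cap is inactive because $h\ge1/p$.

Suppose that $\Tr\hS\le n$. Proposition~\ref{prop:net}(ii) and~\eqref{eq:compare} give $\|f(\hS)-Y_f\|_*\le C/\sqrt\ell$ for all $f\in\mathcal G$. For $Y\in\N$, obtain $Y'$ by projecting the eigenvalues of $Y$ onto $\mathcal I$. By Lidskii's theorem \cite[Chapter~III]{bhatia}, the $1$-norm distance between the ordered spectra of two symmetric matrices is at most their nuclear distance. Thus, $\|Y_f'-Y_f\|_*\le\|f(\hS)-Y_f\|_*$, and so $\|f(\hS)-Y_f'\|_*\le C/\sqrt\ell$.

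The function $\bar\varphi(t)=\varphi(\max\{t,1/\kappa\})$ is Lipschitz continuous on $[0,\kappa]$. For $0\preceq\Sigma\preceq I/p$ and $X$ with spectrum in $\mathcal I$, define
\[
\Psi(\Sigma,X)=\tfrac1p\Tr\bar\varphi(X^{-1/2}\Sigma X^{-1/2})=\tfrac1p\Tr\bar\varphi(\Sigma^{1/2}X^{-1}\Sigma^{1/2}).
\]
Then, $D_\varphi(\Sigma_0,X)=p\Psi(\Sigma_0,X)$. Lidskii's theorem, applied to the two expressions in turn, shows that $\Psi$ is $C$-Lipschitz in each argument with respect to the nuclear norm. Hence,
\[
|\Psi(\Sigma_0,f(\hS))-\Psi(\tS,Y_f')|\le C\big(\tau(\ell)+1/\sqrt\ell\big).
\]
By Jackson's theorem \cite[Chapter~7]{dl}, some polynomial $q$ of degree at most $k$ satisfies $|q-\bar\varphi|\le C/k$ on $[0,\kappa]$. Given the training set, the statistic
\[
T_\varphi(Y)=q(0)+\tfrac1p\,U\big(q-q(0);0,(Y')^{-1/2}\big)
\]
thus estimates $\Psi(\tS,Y')$ with bias at most $C/k\le C/\sqrt\ell$. Lemma~\ref{lem:var} with $\zeta=(\kappa Y')^{-1/2}\txi$, $\beta=p\ell$ and $A=0$ bounds its standard deviation by
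\[
Cp^{-1}14^k\sqrt{p\ell}\,(1+2\kappa\ell^8)^{k/2}\le C\ell^{5k}\sqrt{\ell/p}\le n^{-1/3}.
\]
The expected maximal fluctuation over $\N$ is therefore at most $n^{-1/4}$. We let $\he_\varphi(f)/p$ be the projection of $T_\varphi(Y_f)$ onto the bounded interval $\bar\varphi([0,\kappa])$. The event $\Tr\hS>n$ then contributes at most $C/n$, and the first claim follows. The statistic $\he_\varphi$ takes finitely many values, so it has a minimizer, whose regret is at most twice the uniform error.
\end{proof}

\end{document}
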